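# CONVEX HULLS OF BILINEAR TERMS THAT SHARE A BINARY EXPANDED INTEGER VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $w=yx$, where an integer $y\in\{0,\dots,b\}$ is represented by its binary digits $z$ and the vector $x$ ranges over a compact convex set $X\subset\Re^m$. Gupte, Ahmed, Cheon, and Dey determined the convex hull when $X$ is an interval. For every $X$, we give an extended formulation of the convex hull in the $(x,y,w,z)$-space that consists of linear equations and $\exp(O(\sqrt{\log b\,\log\log b}))$ scaled copies of $X$. The disjunctive formulation uses $b+1$ copies. For $m\ge2$, the order of our exponent is optimal among formulations whose remaining constraints are linear and independent of $X$. If $X$ is a box, or any product of simplices, then $O(\log b)$ copies suffice.

**Key words.** bilinear terms, binary expansion, convex hull, extended formulations, reformulation linearization technique

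**AMS subject classifications.** 90C11, 90C26, 90C57

## 1. Introduction.

Our setting is the problem

$$
\begin{aligned}
\min\quad & \text{a linear function of } (x,y_1,w^1,\dots,y_q,w^q)\\
\text{s.t.}\quad & w^j=y_jx,\quad y_j\in\{0,\dots,b_j\},\qquad j=1,\dots,q,\\
& x\in X,\quad\text{and linear side constraints,}
\end{aligned}\tag{BLP}
$$

where $X\subset\Re^m$ is compact and convex. If $X$ is a polytope, writing each $y_j$ in binary turns (BLP) into a mixed integer linear program (MILP). Models of this kind arise from discretized pooling problems [3, 5].

Gupte, Ahmed, Cheon, and Dey [8, Corollary 3.5] found the convex hull of one binary expanded term, that is, the case where $q=1$ and $X$ is an interval. Their description has $O(\log b)$ inequalities. It is obtained by multiplying the facet inequalities of a superincreasing knapsack polytope [13] by the two bounds on $x$. The knapsack result has since been extended to two-sided bounds and general bases [7, 14].

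When an integer variable multiplies several continuous variables, the single term hulls need not give the joint hull, even if $X$ is a square (Example 1 below). The joint hull can be obtained from a disjunction over the $b+1$ values of $y$ [2], or from the last level of the reformulation linearization technique (RLT) [17]. Hull descriptions for a polytope times a simplex [4, 11] apply to the unary expansion of $y$. The logarithmic formulations of [9, 20] use few binary variables but keep a continuous variable for each value of $y$. All of these have size at least linear in $b$. Bounds on the products are a different issue, treated in [3] and, for a common continuous factor, in [15].

We show that enumerating the values of $y$ is unnecessary. Let $k$ be the number of binary digits of $b$. For one integer variable and no side constraints, we prove the following about the convex hull in the space of $x$, $y$, $w=yx$, and the digits of $y$.

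1. If $X$ is a product of simplices, the hull has a formulation with $3k+1$ scaled copies of $X$ (Theorem 3.2). For a box this is $O(mk)$ inequalities, the same order as $m$ separate single term hulls.
2. For every compact convex $X$, it has a formulation with $2^{O(\sqrt{k\log k})}=b^{o(1)}$ copies (Theorem 3.8). All other constraints are linear equations that do not depend on $X$.
3. If $m\ge2$, a formulation that works for all polytopes $X$, and whose other constraints are linear and independent of $X$, needs $2^{\Omega(\sqrt{k\log k})}$ copies (Theorem 4.2).

The second statement is the main result. We know of no earlier bound of the form $b^{o(1)}$ for general $X$. RLT in the digits cannot attain it, since it needs level $\Omega(k)$ (Proposition 4.4).

Our construction follows the correspondence between extended formulations, nonnegative factorizations [21], and randomized protocols [6]. It uses a standard device from communication complexity, which locates the leading difference of two strings by comparing polynomial fingerprints of their prefixes [12]. Fingerprints make errors, and the main work is to cancel these errors exactly.

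Section 2 defines the formulations, section 3 proves the two hull descriptions, and section 4 proves the lower bounds. Section 5 closes with open questions.

Throughout, $[k]=\{1,\dots,k\}$, logarithms have base two, and $\mathbf 1[\cdot]$ is an indicator. We write $\mathrm{conv}$, $\mathrm{cone}$, and $\mathrm{Proj}$ for convex hull, conic hull, and projection. The set $X$ is always nonempty, compact, and convex, and $\hat X:=\{\lambda(1,x):\lambda\ge0,\ x\in X\}$.

## 2. MILP formulations.

**2.1. The multi-term set.** Fix an integer $b\ge2$. Put $k=\lfloor\log b\rfloor+1$, $a_i=2^{i-1}$, and $y(z)=\sum_i a_iz_i$, and define

$$
\mathcal K:=\{z\in\{0,1\}^k: y(z)\le b\},\qquad
\mathcal S(X):=\{(x,y,w,z): x\in X,\ z\in\mathcal K,\ y=y(z),\ w=yx\}.
$$

For fixed $z$, the slice of $\mathcal S(X)$ is convex. Hence a description of $\mathrm{conv}(\mathcal S(X))$, together with the integrality of $z$, is an ideal formulation of $\mathcal S(X)$.

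*Example 1.* Let $b=6$ and $X=[0,1]^2$. The inequality

$$(w_1-5x_1)+(x_2-w_2)+z_1\le1\tag{2.1}$$

is valid for $\mathcal S(X)$. Indeed, each of its three terms is at most one, and they can be positive only for $y=6$, for $y=0$, and for odd $y$, respectively.

Now take $z=(\frac12,\frac12,\frac12)$. Averaging the points with $(y,x_1)=(6,1),(1,0)$ gives this $z$ and $(x_1,w_1)=(\frac12,3)$. Averaging those with $(y,x_2)=(0,1),(3,0),(5,0),(6,0)$ gives the same $z$ and $(x_2,w_2)=(\frac14,0)$. The resulting point satisfies both single term hull descriptions, but the left side of (2.1) equals $\frac54$.

DEFINITION 2.1. *A* template with $N$ copies *is a polyhedron $\mathcal Q$ in the variables $(x,y,w,z)$, vectors $\xi^1,\dots,\xi^N\in\Re^{1+m}$, and any number of further variables. Let $\mathcal Q(X)$ be the set of its points with $\xi^j\in\hat X$ for all $j$. The template is* exact for $X$ *if $\mathrm{Proj}_{x,y,w,z}(\mathcal Q(X))=\mathrm{conv}(\mathcal S(X))$.*

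**2.2. Product formulations.** Let $\mathcal F$ be a finite family of nonnegative functions on $\mathcal K$, called *multipliers*. Introduce $v^i\in\Re^m$ to model $z_ix$, and $\xi^f$ to model $f(z)(1,x)$ for $f\in\mathcal F$. The template $\mathcal Q_{\mathcal F}$ consists of the equations

$$
y=\sum_i a_iz_i,\qquad w=\sum_i a_iv^i,\qquad
\sum_{f\in\mathcal F}\gamma_f\xi^f=\gamma_0(1,x)+\sum_i\gamma_i(z_i,v^i).\tag{2.2}
$$

The last equation is imposed for every identity $\sum_f\gamma_ff(z)=\gamma_0+\sum_i\gamma_iz_i$ that holds on $\mathcal K$. A basis of these identities suffices, and it has at most $|\mathcal F|$ elements.

For an interval $X$, the slacks of the facets of $\mathrm{conv}(\mathcal K)$ give the formulation of [8]. The indicators of the $b+1$ points of $\mathcal K$ give the disjunctive formulation.

We use two observations. First, by (2.2), a point of $\mathcal Q_{\mathcal F}(X)$ with components $x^*,w^*,z^*,v^{*i}$ defines a linear map $\Lambda$ on the span of $\mathcal F\cup\{1,z_1,\dots,z_k\}$ such that

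$$
\Lambda(1)=(1,x^*),\qquad \Lambda(z_i)=(z_i^*,v^{*i}),\qquad \Lambda(\mathrm{cone}(\mathcal F))\subseteq\hat X.\tag{2.3}
$$

Second, $\mathcal Q_{\mathcal F}(X)$ is convex and contains a lift of every point of $\mathcal S(X)$. Since $\mathrm{conv}(\mathcal S(X))$ is compact and $y$ can be eliminated, exactness follows once every inequality

$$\alpha^\top x+\beta^\top w\le c_0+c^\top z\tag{2.4}$$

that is valid for $\mathcal S(X)$ is shown to hold on $\mathcal Q_{\mathcal F}(X)$.

*Remark 1.* The variables $v^i$ do not occur in (BLP), and for general $m$ they must be projected out. Let $b=2^k-1$ and $X=[0,1]^k$. If the $v^i$ are kept, the face of the hull defined by $v^i_i=x_i=z_i$, $i\in[k]$, is affinely isomorphic to $\mathrm{conv}\{zz^\top:z\in\{0,1\}^k\}$. Every linear extended formulation of that polytope has at least $1.5^k\ge b^{0.58}$ inequalities [10].

## 3. Convex hull of $\mathcal S(X)$.

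**3.1. Products of simplices.** In this section, let $b_1,\dots,b_k$ denote the binary digits of $b$. On $\mathcal K$ define $e_{k+1}=1$ and, for $i\in[k]$,

$$
e_i=\mathbf 1[z_j=b_j\text{ for all }j\ge i],\qquad g_i=(1-e_{i+1})z_i,\qquad h_i=(1-e_{i+1})(1-z_i).
$$

Let $\mathcal F_0$ consist of $e_1$ and of $e_{i+1}-e_i$, $g_i$, $h_i$ for $i\in[k]$. On $\mathcal K$ we have

$$e_i=e_{i+1}\ \text{ if } b_i=0,\qquad g_i+h_i=1-e_{i+1},\qquad z_i=b_ie_i+g_i.\tag{3.1}$$

Thus $V:=\mathrm{span}(\mathcal F_0)$ is spanned by $e_1,\dots,e_{k+1}$ together with either the $g_i$ or the $z_i$. Call a linear functional $E$ on $V$ *positive* if it is nonnegative on $\mathcal F_0$. A nonnegative measure $\mu$ on $\mathcal K$ *represents* $E$ if $E(f)=\sum_z\mu(z)f(z)$ for all $f\in V$.

We follow Tawarmalani's principle that functions can be convexified separately when one measure attains all their envelopes [18]. For $b=2^k-1$, the measure below is the known one for supermodular functions [18, 19]. A disjunction over faces of the cube would extend that case to any $b$ with $O(k^2)$ copies. The functions $e_i$ reduce this to $O(k)$.

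PROPOSITION 3.1. *Every positive $E$ has a representing measure $\mu_E$ that maximizes $\sum_z\mu(z)\phi(y(z))$ over all representing measures $\mu$, simultaneously for all convex $\phi:\Re\to\Re$.*

*Proof.* Put $\rho_i=E(e_i)$. Positivity and (3.1) give $0\le\rho_1\le\dots\le\rho_{k+1}$ and $\rho_{i+1}+E(g_i)\le\rho_{k+1}$. For $\theta\in[0,\rho_{k+1})$, set

$$z_i(\theta)=b_i\,\mathbf 1[\theta<\rho_i]+\mathbf 1[\rho_{i+1}\le\theta<\rho_{i+1}+E(g_i)].\tag{3.2}$$

If $\theta<\rho_1$, then $z(\theta)$ is the expansion of $b$. If $\rho_j\le\theta<\rho_{j+1}$, then $b_j=1$, $z_j(\theta)=0$, and $z_i(\theta)=b_i$ for $i>j$. Hence $z(\theta)\in\mathcal K$, and the two indicators in (3.2) equal $e_i(z(\theta))$ and $g_i(z(\theta))$. The image $\mu_E$ of Lebesgue measure under $\theta\mapsto z(\theta)$ therefore represents $E$.

Fix a convex $\phi$. The representing measures form a polytope. Among the maximizers for $\phi$, choose $\mu$ to maximize $\sum_z\mu(z)y(z)^2$.

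Suppose that the support of $\mu$ contains $z,z'$ with $y(z)>y(z')$ and $h_i(z)=g_i(z')=1$. Flip digit $i$ in both vectors. Both have $e_{i+1}=0$, so they stay in $\mathcal K$ and keep all their values $e_j$. Their sum is also unchanged. Moving a small equal mass from $z,z'$ to the flipped vectors thus gives another representing measure. The new values of $y$ are $y(z)+a_i$ and $y(z')-a_i$. The objective for $\phi$ does not decrease and the quadratic objective increases, a contradiction.

Now arrange the support of $\mu$ along $[0,\rho_{k+1})$ by decreasing $y$, giving $z$ an interval of length $\mu(z)$. On $\mathcal K$, we have $e_i(z)=1$ exactly when $y(z)\ge\sum_{j\ge i}a_jb_j$, so these points occupy $[0,\rho_i)$. By the previous paragraph, the points with $g_i=1$ precede those with $h_i=1$. The arrangement is therefore (3.2), and $\mu=\mu_E$. ∎

THEOREM 3.2. *If $X=X_1\times\dots\times X_r$ is a product of simplices, then $\mathcal Q_{\mathcal F_0}$, which has $3k+1$ copies, is exact for $X$. For a full-dimensional box, $\mathcal Q_{\mathcal F_0}(X)$ has at most $2m(3k+1)$ inequalities.*

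*Proof.* Take a point of $\mathcal Q_{\mathcal F_0}(X)$ and its map $\Lambda$. Let $E$ be the first coordinate of $\Lambda$, and let $\Lambda_l$ collect the coordinates belonging to $X_l$. The vertices $x^{lj}$ of $X_l$ are affinely independent. By (2.3), there are therefore positive functionals $E_{lj}$ with

$$(E(f),\Lambda_l(f))=\sum_jE_{lj}(f)\,(1,x^{lj}),\qquad f\in V.$$

Let $\mu_{lj}$ represent $E_{lj}$. Then $\mu_l:=\sum_j\mu_{lj}$ represents $E$ for each $l$.

Given a valid inequality (2.4), define the convex functions $\phi_l(t)=\max\{(\alpha_l+t\beta_l)^\top x_l: x_l\in X_l\}$. Validity means that $\sum_l\phi_l(y(z))\le c_0+c^\top z$ on $\mathcal K$. By Proposition 3.1,

$$
\begin{aligned}
\alpha^\top x^*+\beta^\top w^*
&=\sum_{l,j,z}\mu_{lj}(z)\,(\alpha_l+y(z)\beta_l)^\top x^{lj}
\le\sum_{l,z}\mu_l(z)\phi_l(y(z))\\
&\le\sum_z\mu_E(z)\sum_l\phi_l(y(z))\le c_0+c^\top z^*.\qquad∎
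\end{aligned}
$$

When $r=1$, the weights $\mu_{1j}(z)$ also reproduce the variables $v^i$. For an interval, we thus recover the hull of [8, Corollary 3.5] in its full space.

**3.2. Reduction to the plane.** We turn to arbitrary $X$. Inequality (2.4) involves $z$ only through $\pi_c(z):=(y(z),c^\top z)$. Such planar projections are familiar from low rank bilinear optimization (see, e.g., [16]).

DEFINITION 3.3. *A family $\mathcal F$ of nonnegative functions on $K\subseteq\{0,1\}^k$ is* barycentric *if, for every $c\in\Re^k$, there are finitely many $f_j\in\mathrm{cone}(\mathcal F)$ and $P^j\in\mathrm{conv}(\pi_c(K))+\Re_+(0,1)$ such that*

$$\sum_jf_j(z)\,(1,P^j)=(1,\pi_c(z)),\qquad z\in K.\tag{3.3}$$

PROPOSITION 3.4. *If $\mathcal F$ is barycentric on $\mathcal K$, then $\mathcal Q_{\mathcal F}$ is exact for every $X$.*

*Proof.* Take a valid inequality (2.4), a representation (3.3) for its vector $c$, and a point of $\mathcal Q_{\mathcal F}(X)$. By (2.3), $\Lambda(f_j)=\lambda_j(1,x^j)$ with $\lambda_j\ge0$ and $x^j\in X$. Applying $\Lambda$ to the three coordinates of (3.3) gives

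$$\sum_j\lambda_j(1,x^j)=(1,x^*),\qquad\sum_j\lambda_jP^j_1x^j=w^*,\qquad\sum_j\lambda_jP^j_2=c^\top z^*.$$

The inequality $(\alpha+P_1\beta)^\top x^j\le c_0+P_2$ holds for all $P\in\pi_c(\mathcal K)$, and hence for $P=P^j$. Multiplying by $\lambda_j$ and summing gives (2.4) at the chosen point. ∎

**3.3. Multipliers for the cube.** We now construct a small barycentric family on $\{0,1\}^k$, for $k\ge2$. Set

$$
L=\lceil\sqrt{k\log k}\,\rceil,\quad n=\lceil k/L\rceil,\quad \eta=2^{-L},\quad t=\Big\lceil\frac{L+1}{\log k}\Big\rceil+2,\quad\delta=k^{-t}.
$$

Then $L,n\le k$ and

$$n^2\delta\le\frac\eta2\le\frac{\eta}{1+\eta}.\tag{3.4}$$

Split $[k]$ into the blocks $B_s=\{i\in[k]:(s-1)L<i\le sL\}$, $s\in[n]$. Let $z^s$ be the restriction of $z$ to $B_s$, and let $\omega_s=2^{(s-1)L}$ be the smallest weight in $B_s$. Choose a prime $p\in[2k^2,4k^2]$. For $\zeta,\zeta'\in\mathbb F_p$, define the fingerprints

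$$F_s(z;\zeta)=\sum_{i\in B_s}z_i\,\zeta^{\,i-(s-1)L},\qquad H_s(z;\zeta,\zeta')=\sum_{r=s}^nF_r(z;\zeta)\,(\zeta')^r.$$

A *statistic* is any of the following functions of $z$:

1. the vector giving the number of ones in each block;
2. the block $z^s$, for one $s$;
3. the vector $(F_1(z;\zeta),\dots,F_n(z;\zeta))$, for one $\zeta$;
4. the vector $(H_s(z;\zeta_j,\zeta_j'))_{j\in[t]}$, for one $s$ and one list of $t$ pairs.

An *atom* is the indicator that a given statistic takes a given value. The number of atoms is at most

$$(L+1)^n+n2^L+p^{n+1}+np^{3t}=2^{O(\sqrt{k\log k})}.\tag{3.5}$$

Let $\mathcal C_j$ be the cone generated by products of $j$ atoms, with repetitions allowed. It contains every nonnegative function determined by at most $j$ statistics, including the nonnegative constants. A product of functions from $\mathcal C_i$ and $\mathcal C_j$ lies in $\mathcal C_{i+j}$. Our multipliers are the products of five atoms.

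Fix $c\in\Re^k$ and put $\sigma_i=c_i/a_i$. Fix also a value $\nu$ of the first statistic, and let $K_\nu$ be the set of binary vectors with these block counts. Let $\bar z\in K_\nu$ have its ones, in each block $B_s$, at $\nu_s$ indices with the smallest $\sigma_i$. Define

$$
P_s(z)=\sum_{i\in B_s}a_i(z_i-\bar z_i)(1,\sigma_i),\qquad Z_s=P_s([0,1]^k)+\Re_+(0,1),\qquad Z=\sum_sZ_s,
$$

and $d_s(z)=\mathbf 1[z^s\ne\bar z^s]$. Each $Z_s$ contains the origin, and

$$\pi_c(z)=\pi_c(\bar z)+\sum_sP_s(z),\qquad \pi_c([0,1]^k)+\Re_+(0,1)=\pi_c(\bar z)+Z.\tag{3.6}$$

Having equal block counts leaves room to stretch the displacement from $\bar z$ by the factor $1+\eta$. This room will absorb the fingerprint errors.

PROPOSITION 3.5. *Let $s\in[n]$. On $\{z\in K_\nu:d_s(z)=1\}$, the map $(1+\eta)\sum_{r\le s}P_r$ is a convex combination, with constant coefficients, of $Z$-valued maps that each depend only on $z^s$ and at most two other blocks.*

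*Proof.* We begin with a single block.

*Claim 1. For $z\in K_\nu$ and any $r$, we have $(1+\eta)P_r(z)\in Z_r$. If $d_r(z)=1$, there is a number $\sigma$, depending only on $z^r$, such that $(1+\eta)P_r(z)+\tau(1,\sigma)\in Z_r$ whenever $|\tau|\le\omega_r/2$.*

Let $I^+$ and $I^-$ be the sets of indices in $B_r$ where $z-\bar z$ equals $1$ and $-1$. They have equal size, and $\sigma_i\le\sigma_j$ for $i\in I^-$, $j\in I^+$. Put $\kappa_i=(1+\eta)a_i-\omega_r$. Since $\omega_r\le a_i\le2^{L-1}\omega_r$ on $B_r$, we have $0\le\kappa_i\le a_i-\omega_r/2$. Moreover,

$$
(1+\eta)P_r(z)=\sum_{j\in I^+}\kappa_j(1,\sigma_j)-\sum_{i\in I^-}\kappa_i(1,\sigma_i)+\omega_r\Big(0,\ \sum_{j\in I^+}\sigma_j-\sum_{i\in I^-}\sigma_i\Big).
$$

An expression of this form lies in $Z_r$ whenever each $\kappa_i\in[0,a_i]$ and the vertical term is nonnegative. This proves the first assertion.

For the second, pick $j\in I^+$ and $i\in I^-$, and set $\sigma=\sigma_j$. If $\tau\ge0$, increase $\kappa_j$ by $\tau$. If $\tau<0$, increase $\kappa_i$ by $|\tau|$ and decrease the vertical term by $|\tau|(\sigma_j-\sigma_i)$. That term was at least $\omega_r(\sigma_j-\sigma_i)$, so it stays nonnegative. ⋄

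For $s\le2$, the proposition follows directly from Claim 1. Let $s\ge3$, and take $\sigma$ from Claim 1 for block $s$. For $r\le s-2$, put $A_r=\sum_{i\in B_r}a_i$ and let $o_r$ minimize $o\mapsto(-\sigma,1)^\top o$ over $Z_r$. The point $o_r$ depends only on $z^s$. The first coordinates of $Z_r$ form an interval of length $A_r$, so

$$(1+\eta)P_r(z)=o_r+\tau_r(1,\sigma)+(0,\gamma_r),\qquad|\tau_r|\le A_r,\quad\gamma_r\ge0,$$

where $\tau_r$ and $\gamma_r$ depend only on $z^r$ and $z^s$. Let $A=\sum_{r\le s-2}A_r$, and note that $A<\omega_{s-1}\le\omega_s/2$. Define

$$
Q_r=\sum_{r'\le s-2}o_{r'}+(1+\eta)P_{s-1}+\Big[(1+\eta)P_s+\frac{A}{A_r}\big(\tau_r(1,\sigma)+(0,\gamma_r)\big)\Big].
$$

By Claim 1, the middle term lies in $Z_{s-1}$ and the bracket lies in $Z_s$. Hence $Q_r$ is $Z$-valued. It depends only on blocks $r$, $s-1$, and $s$. Finally, $\sum_{r\le s-2}(A_r/A)Q_r=(1+\eta)\sum_{r\le s}P_r$. ∎

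Next we approximate the indicator that $z$ and $\bar z$ agree on blocks $s,\dots,n$. The error bound must hold as a membership in $\mathcal C_3$, which is stronger than a pointwise bound.

PROPOSITION 3.6. *There are $M_1,\dots,M_{n+1}\in\mathcal C_1$, with $M_{n+1}=1$, such that for every $s\in[n]$:*

1. *$M_s(z)=M_{s+1}(z)$ whenever $d_s(z)=0$;*
2. *$\delta-d_sM_s\in\mathcal C_3$.*

*Proof.* Let $R_s(z)$ be the fraction of pairs $(\zeta,\zeta')$ with $H_s(z;\zeta,\zeta')=H_s(\bar z;\zeta,\zeta')$, where $H_{n+1}=0$. Put $M_s=R_s^t$. For $0\le j\le t$, the power $R_s^j$ is an average of indicators that $j$ fingerprints agree, so it lies in $\mathcal C_1$. If $z^s=\bar z^s$, then $H_s(z)-H_s(\bar z)=H_{s+1}(z)-H_{s+1}(\bar z)$. This proves the first property.

*Claim 1. $d_s\,(1/k-R_s)\in\mathcal C_2$.*

Fix a block value $u\ne\bar z^s$. For $z^s=u$, the difference $F_s(z;\zeta)-F_s(\bar z;\zeta)$ is a nonzero polynomial in $\zeta$ of degree at most $L$, determined by $u$. Let $\theta_\zeta=1$ at its roots and $\theta_\zeta=n/p$ elsewhere.

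Let $R_{s,\zeta}(z)$ be the fraction of $\zeta'$ for which the two values of $H_s$ agree. This function is determined by a statistic of the third kind. If $z^s=u$ and $\zeta$ is not a root, the difference of the two values is a nonzero polynomial in $\zeta'$ of degree at most $n$. Hence $\mathbf 1[z^s=u](\theta_\zeta-R_{s,\zeta})$ is nonnegative for every $\zeta$. It is determined by two statistics, so it lies in $\mathcal C_2$.

The average of $\theta_\zeta$ is at most $(L+n)/p\le1/k$. Averaging over $\zeta$ and adding a nonnegative multiple of $\mathbf 1[z^s=u]$ gives $\mathbf 1[z^s=u](1/k-R_s)\in\mathcal C_2$. Now sum over $u$. ⋄

The second property follows from the identity

$$\delta-d_sM_s=\delta(1-d_s)+d_s\Big(\frac1k-R_s\Big)\sum_{j=0}^{t-1}k^{-(t-1-j)}R_s^j.\qquad∎$$

PROPOSITION 3.7. *The products of five atoms form a barycentric family on $\{0,1\}^k$.*

*Proof.* Keep $c$ and $\nu$ fixed. For $0\le s\le n$, put $E_s=\sum_{r>s}d_rM_r$. By Proposition 3.6, both $E_s$ and $n\delta-E_s$ lie in $\mathcal C_3$. The same proposition gives $d_rM_{r+1}=M_{r+1}-M_r+d_rM_r$, and so

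$$\sum_{r=s}^nd_rM_{r+1}=1-M_s+E_{s-1}.\tag{3.7}$$

For $s\in[n]$, define

$$\varphi_s=\frac{d_sM_{s+1}}{(1+\eta)(1+n\delta)},\qquad\chi_s=\frac{n\delta-E_s}{1+n\delta},$$

and let $\chi_0=1-\sum_{s=1}^n(\varphi_s+\chi_s)$.

*Claim 1. $\chi_0\in\mathcal C_3$.*

Equation (3.7) with $s=1$ yields

$$
\chi_0=\Big(\frac\eta{1+\eta}-\frac{n^2\delta}{1+n\delta}\Big)+\frac{M_1+(n\delta-E_0)}{(1+\eta)(1+n\delta)}+\frac{\sum_{s=1}^nE_s}{1+n\delta}.
$$

The constant is nonnegative by (3.4), and the other terms lie in $\mathcal C_3$. ⋄

*Claim 2. We have*

$$
\Big(1,\sum_sP_s\Big)=\chi_0\,(1,\mathbf 0)+\sum_{s=1}^n\chi_s\,(1,P_s)+\sum_{s=1}^n\varphi_s\Big(1,\ (1+\eta)\sum_{r\le s}P_r\Big).\tag{3.8}
$$

The first coordinates agree by the definition of $\chi_0$. If $d_s=0$, then $P_s=0$. If $d_s=1$, the right side of (3.7) equals $1+E_s$. The total coefficient of $P_s$ on the right of (3.8) is then $\chi_s+(1+E_s)/(1+n\delta)=1$. ⋄

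Restrict (3.8) to $K_\nu$ and substitute Proposition 3.5 into its last sum. Split each resulting term according to the values of the at most three blocks on which its point depends. One of these blocks determines $d_s$. Each piece is therefore a function in $\mathcal C_4$ times a constant vector $(1,P)$ with $P\in Z$. Splitting $\chi_s(1,P_s)$ according to $z^s$ gives pieces of the same form, and $\chi_0(1,\mathbf 0)$ already has that form.

Translate all the points by $\pi_c(\bar z)$. By (3.6), this gives (3.3) on $K_\nu$ with coefficients in $\mathcal C_4$. Multiplying by the atom $\mathbf 1[z\in K_\nu]$ and summing over $\nu$ gives (3.3) on the whole cube with coefficients in $\mathcal C_5$. ∎

**3.4. General bounds.** We can now prove the main result.

THEOREM 3.8. *There is an absolute constant $C$ with the following property. For every $b\ge2$, there is a family $\mathcal F$ of at most $2^{C\sqrt{k\log k}}$ multipliers such that*

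$$\mathrm{conv}(\mathcal S(X))=\mathrm{Proj}_{x,y,w,z}\big\{(x,y,w,z,v,\xi):\ (2.2)\text{ holds and }\xi^f\in\hat X\text{ for all }f\in\mathcal F\big\}$$

*for every $m$ and every nonempty compact convex $X\subset\Re^m$.*

*Proof.* Partition $\mathcal K$ into the expansion of $b$ and the sets

$$\{z\in\{0,1\}^k:\ z_j=0,\ z_i=b_i\text{ for }i>j\},\qquad\text{for } j \text{ with } b_j=1.$$

There are at most $k+1$ parts. Each is a cube in its lowest digits, and on it $\pi_c$ is a translate of the corresponding map for that cube. For a part of dimension at least two, take the family of Proposition 3.7. For a smaller part, take the indicators of its points.

Extend all these functions by zero. Adding the representations (3.3) shows that their union is barycentric on $\mathcal K$. The size bound follows from (3.5), and exactness follows from Proposition 3.4. ∎

COROLLARY 3.9. *Let $X$ be a polytope defined by $M$ inequalities. Consider (BLP) without side constraints, with the digits of every $y_j$ included as variables. Let $N_j$ be the number of multipliers in Theorem 3.8 for the upper bound on $y_j$. The convex hull of the feasible set has a linear extended formulation with at most $(M+1)\prod_{j=1}^q(N_j+1)$ inequalities.*

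*Proof.* Let $X_j$ be the hull for the first $j$ integer variables, with $X_0=X$. For fixed $y_j$ the products are linear, so $X_j$ is a projection of $\mathrm{conv}(\mathcal S(X_{j-1}))$. A formulation of the polytope $X_{j-1}$ with $M'$ inequalities homogenizes to one of $\hat X_{j-1}$ with $M'+1$. Theorem 3.8 then gives a formulation of $X_j$ with $N_j(M'+1)$ inequalities. Induction completes the proof. ∎

## 4. Lower bounds.

Let $m=2$. Suppose that a template $\mathcal Q$ with $N$ copies is exact for every nonempty polytope in $\Re^2$ defined by at most $k+5$ inequalities. The number of constraints of $\mathcal Q$ is unrestricted.

For $z\in\mathcal K$, apply exactness to the single point $x=(y(z),y(z)^2)$. This gives a point $\Gamma(z)\in\mathcal Q$ that projects to $(x,y(z),y(z)x,z)$ and has $\xi^j=\lambda_j(z)(1,x)$ for some $\lambda(z)\in\Re_+^N$. If $\mathcal Q=\mathcal Q_{\mathcal F}$, we take $\lambda_f(z)=f(z)$.

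For a linear order $\prec$ on $[k]$, define the weighted inversion count

$$J(z)=2\sum_{i\prec j}a_ia_j(1-z_i)z_j.$$

PROPOSITION 4.1. *Let $\bar z\in\mathcal K$, and let $\prec$ place the ones of $\bar z$ before its zeros. There is $\gamma\in\Re_+^N$ such that*

$$\big((y(z)-y(\bar z))^2-1\big)\,\gamma^\top\lambda(z)\le J(z)+\|z-\bar z\|_1-1,\qquad z\in\mathcal K.\tag{4.1}$$

*In particular, $\gamma^\top\lambda(\bar z)\ge1$.*

*Proof.* The function $J(z)+y(z)^2+\|z-\bar z\|_1-1$ agrees on $\{0,1\}^k$ with an affine function $\ell(z)$, because the products $z_iz_j$ cancel. Let

$$X=\{x\in[-1,b+1]\times[0,(b+1)^2]:\ x_2\ge2y(z)x_1-\ell(z)\text{ for all }z\in\{0,1\}^k\}.$$

The maximum over $z$ separates by digit, so it is a piecewise linear function of $x_1$ with at most $k+1$ pieces. Thus $k+5$ inequalities define $X$. Since

$$u^2-2y(z)u+\ell(z)=J(z)+\|z-\bar z\|_1+(y(z)-u)^2-1,$$

the set $X$ contains $(u,u^2)$ for every integer $u\in[-1,b+1]$ other than $y(\bar z)$.

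The affine function $G=\ell(z)-2w_1+x_2$ is nonnegative on $\mathcal S(X)$, and hence on the nonempty polyhedron $\mathcal Q(X)$. By linear programming duality, there are linear functions $\psi_j$, nonnegative on $\hat X$, with

$$G\ge\sum_j\psi_j(\xi^j)\quad\text{on all of }\mathcal Q.\tag{4.2}$$

Write $p_j(\Delta)=\psi_j(1,u,u^2)$ for $u=y(\bar z)+\Delta$, and put $\gamma_j=\max\{0,-p_j(0)\}$.

We claim that $p_j(\Delta)\ge\gamma_j(\Delta^2-1)$ when $u\in\{0,\dots,b\}$. This is immediate if $\gamma_j=0$. Otherwise it follows from $p_j(\pm1)\ge0$, the integrality of $\Delta$, and the interpolation formula

$$p_j(\Delta)=\tfrac12\Delta(\Delta+1)p_j(1)+\tfrac12\Delta(\Delta-1)p_j(-1)+(1-\Delta^2)p_j(0).$$

Evaluating (4.2) at $\Gamma(z)$ gives (4.1). The last assertion is the case $z=\bar z$, where $J(\bar z)=0$. ∎

We now use the standard fact that a matrix close to the identity has large rank (see [1]). Diagonal dominance is enough here.

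THEOREM 4.2. *If a template is exact for every nonempty polytope in $\Re^2$ defined by at most $k+5$ inequalities, then its number of copies satisfies*

$$\log N\ge\big(\tfrac12-o(1)\big)\sqrt{k\log k}\qquad(k\to\infty).$$

*Proof.* In this proof, put $L=\lceil\frac12\sqrt{k\log k}\,\rceil$, $n=\lfloor(k-1)/(2L)\rfloor$, and $\epsilon=2^{-L}$. Take $k$ large enough that $n\ge1$, $L\ge3$, and $k\le2^L$. Use the separated blocks $D_s=\{(2s-1)L+1,\dots,2sL\}$, $s\in[n]$.

Let $\mathcal T$ be the set of binary vectors whose support is a union of initial segments, possibly empty, of these blocks. Then $|\mathcal T|=(L+1)^n$. Also $\mathcal T\subseteq\mathcal K$, because digit $k$ is unused.

For $\bar z\in\mathcal T$ with support $I$, order the indices in the groups

$$D_n\cap I,\ \dots,\ D_1\cap I,\ D_1\setminus I,\ \dots,\ D_n\setminus I,\ \text{all remaining indices},$$

with each group in increasing order. Let $\gamma(\bar z)$ be given by Proposition 4.1.

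*Claim 1. $\gamma(\bar z)^\top\lambda(z)\le8\epsilon$ for all $z\in\mathcal T\setminus\{\bar z\}$.*

Let $s$ be the highest block in which the two vectors differ. Let $W$ be the total weight of their differing positions in $D_s$, and let $U$ be the total weight of the lower blocks $D_1,\dots,D_{s-1}$. Then $W\ge2^{(2s-1)L}$ and $U<2^{(2s-2)L}$. Consequently

$$U\le\epsilon W,\qquad1\le\epsilon W,\qquad k\le\epsilon W^2.$$

All differences in $D_s$ have the same sign, so $|y(z)-y(\bar z)|\ge W-U$. Hence

$$(y(z)-y(\bar z))^2-1\ge(1-2\epsilon)W^2\ge W^2/2.$$

If the lower blocks are deleted from the order, $z$ becomes a string of ones followed by zeros. Every inversion therefore has an index in a lower block. Its other index is in a lower block or is a differing position of $D_s$. Thus $J(z)\le2U(U+W)\le3\epsilon W^2$, and the right side of (4.1) is at most $4\epsilon W^2$. ⋄

The matrix $(\gamma(\bar z)^\top\lambda(z))_{\bar z,z\in\mathcal T}$ has rank at most $N$. Its diagonal entries are at least one, and its other entries lie in $[0,2^{3-L}]$. Every principal submatrix of order at most $2^{L-3}$ is strictly diagonally dominant, and hence nonsingular. Therefore

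$$N\ge\min\{(L+1)^n,\ 2^{L-3}\}.$$

Both $n\log(L+1)$ and $L-3$ are at least $(\frac12-o(1))\sqrt{k\log k}$. ∎

COROLLARY 4.3. *For $m\ge2$, the least number of copies in a template that is exact for all nonempty polytopes in $\Re^m$ is $\exp(\Theta(\sqrt{\log b\,\log\log b}))$ as $b\to\infty$. The implied constants do not depend on $m$.*

*Proof.* Theorem 3.8 gives the upper bound. For the lower bound, consider polytopes in $\Re^2\times\{0\}$, set the last $m-2$ coordinates of every $\xi^j$ to zero, and apply Theorem 4.2. ∎

Finally, multipliers that each involve few digits cannot replace those of section 3.3.

PROPOSITION 4.4. *Suppose that every $f\in\mathcal F$ depends on at most $d$ digits and that $\mathcal Q_{\mathcal F}$ is exact for all nonempty polytopes in $\Re^2$. Then $d\ge\frac13\lfloor(k-1)/2\rfloor$.*

*Proof.* Put $n=\lfloor(k-1)/2\rfloor$. We may assume $d<n$. Apply Proposition 4.1 with $\bar z=0$ and an order beginning $3,5,\dots,2n+1$. The function $F=\sum_f\gamma_ff$ has $F(0)\ge1$.

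For $j\in[n]$, let $u^j\in\mathcal K$ be the unit vector at position $2j+1$. Then $y(u^j)=4^j$ and $J(u^j)=\frac23\,4^j(4^j-4)$, so (4.1) gives $F(u^j)\le\frac23$. Each $f$ is nonnegative and satisfies $f(u^j)=f(0)$ for at least $n-d$ values of $j$. Hence

$$n-d\le\sum_jF(u^j)\le\frac{2n}3.\qquad∎$$

For $b=2^k-1$, the level-$d$ RLT in the digits has $2^d\binom kd$ multipliers. It therefore needs $b^{\Omega(1)}$ of them to be exact for all planar polytopes.

## 5. Conclusion.

We extended the single term hull of [8] to all terms that share a binary expanded integer variable, with an arbitrary compact convex domain for the continuous variables. For templates exact on all polytopes of dimension at least two, the optimal number of copies is $\exp(\Theta(\sqrt{\log b\,\log\log b}))$. For products of simplices, $3k+1$ copies suffice.

The formulation for products of simplices is small and explicit. The general construction has large constants, so its advantage is asymptotic, and we have not tested either one computationally.

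Our lower bound concerns templates and does not bound the extension complexity of $\mathrm{conv}(\mathcal S(X))$ for an individual polytope $X$. We leave open whether a formulation tailored to $X$ can always have size polynomial in $\log b$ and the size of $X$. The best constant in the exponent of Corollary 4.3 is also open.
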